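# FAST LEARNING WITHOUT THE LOG-CARDINALITY: PROFILE-OPTIMAL SELECTION UNDER HEAVY-TAILED LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When centered relative losses obey the fractional Bernstein condition

$$\mathbb E|Z_f|^q\le B\Delta_f^\gamma,\qquad 1<q\le2,$$

the worst-case excess risk over $M$ hypotheses is known to be of order $B^{1/(q-\gamma)}(\log(M/\delta)/n)^{(q-1)/(q-\gamma)}$. We determine what is achievable for each individual profile of excess risks. Let $V(y)$ be the fraction of hypotheses whose excess risk is at most $y$. We construct a selector for which $\log M$ is replaced by the doubling exponent

$$H(y)=\log\frac{V(2y)}{V(y)},$$

evaluated at a fixed point, and we prove a matching lower bound for every finite profile. The selector is given none of $q$, $B$, $\gamma$ or $V$. It nevertheless matches any rule that knows all four, up to constant factors in accuracy and sample size and an unavoidable confidence term.

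The upper bound holds on any measurable class equipped with a sampling measure, without entropy assumptions. For $k$-means in $\mathbb R^d$ under quadratic growth, it gives the logarithm-free rate $(kd/n)^{2(q-1)/q}$ over the continuous codebook space. We verify the required growth globally for separated Student-$t$ mixtures of infinite variance.

## 1 INTRODUCTION

A Bernstein condition makes good hypotheses easy to compare, because their losses fluctuate together. Anonymous (2027) showed that this effect survives without a variance. Under the condition above, their pairwise median-of-means (MOM) selector on $M$ hypotheses satisfies

$$\Delta_{\widehat f}\lesssim B^{1/(q-\gamma)}\Big(\frac{\log(M/\delta)}n\Big)^{\beta},\qquad \beta=\frac{q-1}{q-\gamma},\tag{1.1}$$

without knowing $(q,B,\gamma)$. They also proved that (1.1) is minimax. In their hard instances, one optimum faces $M-1$ competitors whose excess risks all have the critical order. We ask about all other instances: *what is the best accuracy for a given profile of excess risks, and can one selector attain it without knowing the profile?*

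The answer is given, up to constants, by the largest $y$ such that

$$y\le B^{1/(q-\gamma)}\Big(\frac{H(y)+\log(1/\delta)}n\Big)^{\beta}.\tag{1.2}$$

Since $H\le\log M$, this recovers (1.1). It also remains meaningful for infinite classes.

**Why a new selector?** A MOM comparison with many blocks ignores rare observations and is therefore biased. With few blocks, some of the many poor hypotheses win by chance. The block count should reflect how many candidates are still competitive, and that number is unknown.

**Statistical picture.** Take $B=1$, a fixed $\delta$, and $M=\lceil e^{\sqrt n}\rceil$ hypotheses with excess risks $0,1/M,2/M,\dots$. The selector behind (1.1) can incur excess risk of order $n^{-\beta/2}$ on this profile (Appendix C.3). Here $H\le\log2$, and our selector achieves $O(n^{-\beta})$.

**Contributions.**

1. We prove the bound (1.2) for one parameter-free selector on an arbitrary class (Theorem 3.1). For finite classes, the assumptions are those of (1.1).
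2. We prove a lower bound for every finite profile (Theorem 3.2). Consequently, the selector competes with a learner that is told all the excess risks and lacks only their labels (Corollary 3.3).
3. We remove three restrictions from the Student-$t$ quantization theorem of Anonymous (2027): the dictionary had to be finite, contain the optimum, and lie in a local basin (Theorem 6.1).

## 2 Risk Profiles and Fractional Bernstein Geometry

We use the relative-risk setting of Anonymous (2027). The observations are i.i.d. with law $P$. The losses $\ell_f(z)$ are real-valued and jointly measurable in $(f,z)$, and their pairwise differences are integrable. For a relative-risk minimizer $f^\star\in\mathcal F$, put

$$\Delta_f=P(\ell_f-\ell_{f^\star})\ge0,\qquad Z_f=\ell_f-\ell_{f^\star}-\Delta_f.$$

We call $\Delta_f$ the *gap* of $f$.

**Definition 2.1** (Fractional Bernstein condition; Anonymous, 2027)**.** Let $q\in(1,2]$, $\gamma\in[0,1]$ and $B>0$. Condition $\mathrm{FB}(q,B,\gamma)$ means that $\mathbb E|Z_f|^q\le B\Delta_f^\gamma$ for all $f$, with $0^0=1$.

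**Definition 2.2** (Risk profile)**.** For a probability measure $\pi$ on $\mathcal F$ chosen by the learner, the *profile* is $V(y)=\pi\{f:\Delta_f\le y\}$. Where $V(y)>0$, its *doubling exponent* is $H(y)=\log(V(2y)/V(y))$. On finite classes we take $\pi$ uniform.

**Interpretation.** Define

$$\kappa(y)=\Big(\frac{y^{q-\gamma}}B\Big)^{1/(q-1)},\qquad\text{so that}\qquad 2\kappa(y)\le\kappa(2y)\le2^{q/(q-1)}\kappa(y).\tag{2.1}$$

One observation carries information of order $\kappa(y)$ about a gap of size $y$. Passing from gap $2y$ to gap $y$ requires locating a fraction $e^{-H(y)}$ of the remaining hypotheses. Equation (1.2) compares the available information $n\kappa(y)$ with this requirement.

## 3 Sharp Theory for Every Profile

On a batch of $m$ observations, and for an integer $1\le u\le m/9$, let $\widehat D_u(f,g)$ be the median of the averages of $\ell_f-\ell_g$ over $8u+1$ disjoint blocks of size $\lfloor m/(8u+1)\rfloor$. It estimates $\Delta_f-\Delta_g$. Set

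$$h=\lceil\log(8/\delta)\rceil,\qquad U=\lfloor n/40\rfloor,\qquad N=\lfloor e^{U/2}\rfloor.$$

We assume $h+1\le U/2$, which follows from the sample-size condition below.

Draw $f_1,\dots,f_N$ independently from $\pi$, and refer to each draw by its index in $[N]=\{1,\dots,N\}$. From the sample, form the following disjoint batches:

- a *screening batch* and a *stopping batch*, each of size $\lceil n/4\rceil$;
- *validation batches* of sizes $m_j=\lfloor n/(8j^2)\rfloor$, for $j\ge1$.

If $m_j\ge9h$, let $\widehat D^{(j)}$ be $\widehat D_h$ on validation batch $j$. Otherwise let it be $\widehat D_U$ on the screening batch.

**Descent to a target.** For each $t\in2^{\mathbb Z}$ we build sets $[N]\supseteq\cdots\supseteq S_1\supseteq S_0$. Stage $j\ge1$ has resolution $\varepsilon=2^jt/32$ and leader $g=\min S_j$.

1. *Screen.* For $i\in S_j$, put $u_i=h+\lceil\log|S_{j+1}\cap[i]|\rceil$ and compute $d_i=\widehat D_{u_i}(g,i)$ on the screening batch.
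2. *Nominate.* For $k=0,\dots,30$, let $i_k$ be the first $i\in S_j$ with $d_i\ge k\varepsilon$. If there is none, put $i_k=g$.
3. *Validate.* Put $b=\max_k\widehat D^{(j)}(g,i_k)$.
4. *Prune.* Put $S_{j-1}=\{i\in S_j:b-d_i\le10\varepsilon\}$. If this set is empty, use $\{g\}$.

Nothing is pruned when $5\varepsilon$ exceeds every observed loss difference between draws. We may therefore start from $S_{j+1}=S_j=[N]$ at any sufficiently large $j$, and the result does not depend on that choice. Write $g_t=\min S_0$.

**Choice of target.** Reject $t$ if, on the stopping batch, $\widehat D_h(g_t,g_s)>2s$ for some dyadic $s>t$. Sufficiently large targets are never rejected. If $\widehat t$ is the largest rejected target, return $\widehat f=g_{2\widehat t}$. If no target is rejected, return the first draw that equals $g_t$ for arbitrarily small $t$.

Apart from the observed losses, the only inputs are $\pi$ and $\delta$.

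**Theorem 3.1** (Profile upper bound)**.** *For each $q\in(1,2]$ there is $A_q<\infty$ with the following property. Assume $\mathrm{FB}(q,B,\gamma)$, let $\delta\in(0,1/2]$, and let $x>0$ satisfy*

$$n\ge A_q\log\frac1{\delta V(x)},\qquad n\kappa(y)\ge A_q\Big(H(y)+\log\frac1\delta\Big)\quad\text{for all }y\ge x.\tag{3.1}$$

*Then $\Delta_{\widehat f}\le128x$ with probability at least $1-\delta$ over the sample and the draws.*

For a finite class, $V\ge1/M$ and $H\le\log M$. Thus (1.1) follows whenever $n\ge A_q\log(M/\delta)$, which is the sample-size regime of Anonymous (2027).

**Proof idea.** Let $i^\star$ be the first draw with gap at most $x$. We analyze screening only for indices up to $i^\star$. About $V(y)/V(x)$ of these have gap at most $y$, and the block counts adapt to this number. Later draws may look good by chance. They influence the pruning of earlier draws only through the nominees, and nominees are checked separately. Finally, stopping at the first rejection means that only one unsuccessful descent has to be detected. Details are in Appendix B.

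For the converse, fix $\mathbf v=(v_1,\dots,v_M)$ with $0=v_1\le\dots\le v_M$. Consider the coordinate losses $\ell_i(z)=z_i$ on $\mathbb R^M$. Let $\mathcal P(\mathbf v)$ consist of the laws that satisfy $\mathrm{FB}(q,B,\gamma)$ and whose gaps are a permutation of $\mathbf v$. All these laws have the same $V$ and $H$.

**Theorem 3.2** (Lower bound for every profile)**.** *Let $y>0$ and suppose $p:=2^{(q+1)/(q-1)}\kappa(y)\le1/2$. For every randomized rule $\widetilde f$ based on $n$ observations, there is $P\in\mathcal P(\mathbf v)$ under which*

$$\mathbb P(\Delta_{\widetilde f}\le y)\le2e^{2np-H(y)}.\tag{3.2}$$

*If $V(2y)\ge2V(y)$, the same law also gives $\mathbb P(\Delta_{\widetilde f}>y)\ge\frac12e^{-2np}$.*

The rule may depend on $\mathbf v,q,B,\gamma$. The construction arranges hypotheses with gaps in $(y,2y]$ into groups. Each group imitates the whole set of hypotheses with gap at most $y$, until a rare event exposes it.

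**Corollary 3.3** (Profile optimality)**.** *Suppose that some rule using $n_0$ observations attains gap at most $x_0\ge0$ with probability at least $1/2$ under every $P\in\mathcal P(\mathbf v)$. Let $\delta\le1/2$ and $n\ge C_q(n_0+\log(M/\delta))$. Then, on every $M$-element problem with sorted gaps $\mathbf v$ that satisfies $\mathrm{FB}(q,B,\gamma)$, with probability at least $1-\delta$,*

$$\Delta_{\widehat f}\le128x_0+C_qB^{1/(q-\gamma)}\Big(\frac{\log(1/\delta)}n\Big)^\beta.\tag{3.3}$$

The last term is the rate (1.1) for two hypotheses. Any rule that solves noiseless problems must pay it, even on profiles where a blind guess almost always succeeds.

**Proposition 3.4** (The confidence term is necessary)**.** *Let $M\ge2$, $\delta\le1/4$ and $n\ge\log(1/\delta)$. Suppose a rule for the coordinate losses returns a minimizer with probability at least $1/2$ whenever $P$ is a point mass. Then there is a law satisfying $\mathrm{FB}(q,B,\gamma)$, with $M-1$ minimizers, under which its gap is at least $c_qB^{1/(q-\gamma)}(\log(1/\delta)/n)^\beta$ with probability greater than $\delta$.*

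Point masses satisfy the Bernstein condition for every $B>0$. The confidence term is therefore a cost of not knowing $B$. Appendix C proves these three statements.

## 4 Primitive Verification of Doubling

A uniform bound on $H$ acts as a dimension.

**Corollary 4.1** (Bounded doubling)**.** *Assume $\mathrm{FB}(q,B,\gamma)$ and $V(2y)\le e^{H_0}V(y)$ for all $y>0$. Put $y_0=B^{1/(q-\gamma)}$ and $L=H_0+\log(1/\delta)$, where $\delta\le1/2$. If $n\ge8A_q(L+\log(1/V(y_0)))$, then with probability at least $1-\delta$,*

$$\Delta_{\widehat f}\le128\,y_0\,(A_qL/n)^\beta.$$

**Proposition 4.2** (Two sufficient conditions)**.** *Let $\pi$ be uniform on a convex body $\mathcal F\subset\mathbb R^D$.*

*(a) If $f\mapsto\Delta_f$ is convex, one may take $H_0=D\log2$.*

*(b) Suppose $\lambda\operatorname{dist}(f,T)^m\le\Delta_f\le\Lambda\operatorname{dist}(f,T)^m$ on $\mathcal F$, where $T\subset\mathcal F$ is finite and nonempty and $\lambda,\Lambda,m>0$. Then one may take $H_0=(D/m)\log(2\Lambda/\lambda)$.*

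**What is gained.** Both conditions concern the population risk alone. The observed losses need not be convex, or even continuous, in $f$. A bound based on the prior mass $\log(1/V(x))$, or on the size of a fine net, would carry an extra factor $\log n$ inside the rate. The proofs are in Appendix D.

## 5 Vector Quantization over Continuous Codebooks

Let $\mathcal F=\overline B(0,\rho)^k\subset\mathbb R^{kd}$, let $\pi$ be uniform, and put $\ell_C(z)=\min_j\|z-c_j\|^2$. Let $d_{\rm perm}$ be the Euclidean distance between codebooks, minimized over relabelings. A codebook is *centroidal* if each center is the conditional mean of its Voronoi cell. Write $m_q=(\mathbb E\|X\|^q)^{1/q}$.

**Theorem 5.1** (Continuous relative quantization)**.** *Suppose that $m_q<\infty$, that $C^\star\in\mathcal F$ is centroidal, and that for some $\lambda\in(0,1]$,*

$$\Delta_C=P(\ell_C-\ell_{C^\star})\ge\lambda\,d_{\rm perm}(C,C^\star)^2,\qquad C\in\mathcal F.\tag{5.1}$$

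*Let $\delta\le1/2$ and $L=kd\log(2/\lambda)+\log(1/\delta)$. For $n\ge C_qL$, with probability at least $1-\delta$,*

$$\Delta_{\widehat C}\le C_q\frac{(m_q+\rho)^2}{\lambda}\Big(\frac Ln\Big)^{2(q-1)/q}.$$

Theorem 5.4 of Anonymous (2027) derives local quadratic growth from a weighted Voronoi margin condition. If the optimum is also unique up to relabeling, continuity and compactness extend that growth to (5.1) with a smaller $\lambda$. The selector needs neither $\lambda$ nor the location of the basin.

## 6 Separated Student-$t$ Mixtures: A Global Guarantee

Let $P_a=\frac12t_\nu(-ae_1,s^2I_d)+\frac12t_\nu(ae_1,s^2I_d)$ and $c_a=\mathbb E|X_1|$. As in Anonymous (2027), take $\rho=2c_a$ and the centroidal codebook $C^\star=(-c_ae_1,c_ae_1)$.

**Theorem 6.1** (Global infinite-variance rate)**.** *Let $1<q<\nu\le2$. If $a/s$ exceeds a threshold depending only on $(\nu,d)$, then (5.1) holds with $\lambda=1/36$. Hence, for $\delta\le1/2$ and $n\ge C_q(d+\log(1/\delta))$, with probability at least $1-\delta$,*

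$$\Delta_{\widehat C}\le C_q(m_q+\rho)^2\Big(\frac{d+\log(1/\delta)}n\Big)^{2(q-1)/q}.$$

Every codebook has infinite absolute distortion in this model. Appendix E proves both quantization theorems.

## 7 Related Work and Positioning

**Fast rates below the second moment.** The closest work is Anonymous (2027). We take from it the fractional Bernstein condition, the exponent $\beta$, the use of pairwise MOM comparisons, and the local geometry of quantization. Dinh et al. (2016) obtained heavy-tailed fast rates under higher moments. Fang et al. (2023) study risk minimization without variance, and Shibukawa & Ito (2026) give minimax and gap-dependent regret bounds for heavy-tailed experts. Our scalar estimate is the usual weak-moment MOM bound (Bubeck et al., 2013). Rare-event alternatives are likewise standard in lower bounds (Devroye et al., 2016).

**Localization.** Successive reduction to near-optimal sets follows Koltchinskii (2006). Using ratios of prior masses to remove logarithms is due to work on posterior contraction (Ghosal et al., 2000) and on localized PAC-Bayes bounds (Catoni, 2007; Alquier, 2008). The latter also adapts to margin conditions through pairwise comparisons. The prior-mass ratio is therefore not our idea. What we add, to our knowledge for the first time, is its attainability under an unknown fractional Bernstein condition alone, together with its necessity for each finite profile.

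**Robust local procedures.** MOM tournaments (Lugosi & Mendelson, 2020) and minmax MOM estimators (Chinot et al., 2018) achieve local rates under finite variance, with tuning that depends on the complexity or the target accuracy. Bartl & Mendelson (2025) obtain Gaussian-type local rates for squared loss on convex classes, assuming a distance oracle and $L^4$–$L^2$ equivalence. Their bounds exploit metric structure, which our model does not provide.

**Benchmarks and algorithmic ingredients.** Competing with a learner that knows the unlabeled instance is the benchmark of Valiant & Valiant (2016). The benefit of having many good candidates appears in quantile regret (Chaudhuri et al., 2009) and in good-arm identification by subsampling (Katz-Samuels & Jamieson, 2020). Our last step combines the method of Lepski (1990) with the classical device of fixed-sequence testing.

## 8 Discussion, Limitations, and Future Work

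Under fractional Bernstein geometry, the cost of halving the excess risk is set by the fraction of current candidates that achieve the smaller value. Cardinality gives the worst case of this cost.

Our optimality statement is specific. It concerns finite classes, takes the worst case over noise laws with a given profile, and allows constant factors in both accuracy and sample size. A loss class with further structure may be easier. The selector is randomized and depends on $\delta$. It also examines exponentially many draws and an unbounded grid of targets, so the result is statistical and not computational. Efficient implementations and sharp constants remain open.

## A Technical Preliminaries

The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum_iY_i|^q\le2\sum_i\mathbb E|Y_i|^q$ for independent centered $Y_i$ and $1\le q\le2$.

Call an estimate of $\Delta_f-\Delta_g$ *$y$-accurate* if its absolute error is at most $y/32$.

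**Lemma A.1** (One comparison)**.** *Assume $\mathrm{FB}(q,B,\gamma)$. Let $y>0$, and fix $f,g$ with gaps at most $y$. On a batch of size $m\ge9u$, the probability that $\widehat D_u(f,g)$ is not $y$-accurate is at most*

$$\Big[2^{20}\Big(\frac u{m\kappa(y)}\Big)^{q-1}\Big]^{4u}.\tag{A.1}$$

*Proof.* By Minkowski's inequality,

$$\mathbb E|Z_f-Z_g|^q\le2^qBy^\gamma=(2y)^q\kappa(y)^{1-q}.$$

Each block has size at least $m/(18u)$. By the von Bahr–Esseen and Markov inequalities, a block average fails to be $y$-accurate with probability

$$\theta\le2\cdot64^q\Big(\frac{18u}{m\kappa(y)}\Big)^{q-1}\le2^{18}\Big(\frac u{m\kappa(y)}\Big)^{q-1}.$$

If the median fails, at least $4u+1$ blocks fail. This has probability at most $\binom{8u+1}{4u+1}\theta^{4u+1}\le(4\theta)^{4u}$. □

## B Proof of the Profile Upper Bound

Round $x$ up to a power of two. This preserves (3.1), so it suffices to prove $\Delta_{\widehat f}\le64x$ for dyadic $x$. We have $3\le h\le6\log(1/\delta)$. With $A=A_q/6$, therefore,

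$$n\ge A\Big(h+\log\frac1{V(x)}\Big),\qquad n\kappa(y)\ge A(h+H(y))\quad(y\ge x).\tag{B.1}$$

Throughout, $A$ is sufficiently large in terms of $q$ alone. Put $x_r=2^rx$ for $r\ge0$. By (2.1),

$$n\kappa(x_r)\ge2^rAh.\tag{B.2}$$

### B.1 Summable error probabilities

**Lemma B.1.** *Let $r\ge1$ and $y\ge x_r$. The bound (A.1) is at most $e^{-4u}r^{-4}$ in each of the following cases:*

*(a) $u\le rh$ and $m\ge n/(16r^2)$;*

*(b) $u\le4n\kappa(2y)/A$ and $m\ge n/4$.*

*Proof.* In case (a), (B.2) gives $u/(m\kappa(y))\le16r^3/(2^rA)$. For large $A$, the bracket in (A.1) is then at most $1/(er)$ for all $r\ge1$.

In case (b), we may assume $u>rh$, since otherwise (a) applies. By (2.1), $u/(m\kappa(y))\le16\cdot2^{q/(q-1)}/A$. The bracket is thus at most $e^{-2}$, and $e^{-8u}\le e^{-4u}r^{-4}$. □

### B.2 Three good events

**The draws.** Extend the draws to an infinite i.i.d. sequence, and let $i^\star$ be the first index with gap at most $x$. Define

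$$R_r=|\{i\le i^\star:\Delta_i\le x_r\}|.$$

This variable is geometric. By (B.1) and (2.1),

$$\mathbb ER_r=\frac{V(x_r)}{V(x)}=\exp\Big(\sum_{l=0}^{r-1}H(x_l)\Big)\le\exp\Big(\frac{n\kappa(x_r)}A\Big).$$

Let $\mathcal E_1$ be the event that $i^\star\le N$ and

$$\log R_r\le2n\kappa(x_r)/A\qquad\text{for all }r\ge1.\tag{B.3}$$

For large $A$ we have $N\ge e^{n/A}$, so $NV(x)\ge h$ by (B.1). Markov's inequality and (B.2) give

$$\mathbb P(\mathcal E_1^c)\le e^{-NV(x)}+\sum_{r\ge1}e^{-2^rh}\le2e^{-h}.$$

**Screening.** Condition on the draws. For $r\ge1$ and an integer $u$, let $T_{r,u}$ consist of the first $\lfloor e^u\rfloor$ indices in $[N]$ with gap at most $x_r$, or all of them if there are fewer. These sets do not depend on the sample.

Let $\mathcal E_2$ be the event that the screening estimate $\widehat D_u$ is $x_r$-accurate on all pairs in $T_{r,u}$, for every $r\ge1$ and every integer $u$ with

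$$h\le u\le\min\{U,\,4n\kappa(x_{r+1})/A\}.$$

By Lemma B.1(b),

$$\mathbb P(\mathcal E_2^c)\le\sum_{r\ge1}\sum_{u\ge h}e^{2u}e^{-4u}r^{-4}\le e^{-h}.$$

**Validation.** Let $\mathcal E_3$ be the event that, for every target $t\ge x$, every stage $j$ and every nominee $i_k$,

$$\widehat D^{(j)}(g,i_k)\text{ is }\max\{2^jt,\Delta_g,\Delta_{i_k}\}\text{-accurate}.\tag{B.4}$$

First consider stages with $m_j\ge9h$. For fixed $(t,j)$, the leader and nominees are determined by the draws, the screening batch and the validation batches with indices above $j$. They are independent of validation batch $j$.

Write $2^jt=x_r$. Then $j\le r$ and $m_j\ge n/(16r^2)$, so Lemma B.1(a) applies conditionally. Each $r$ arises from at most $r$ pairs $(t,j)$. The total failure probability for these stages is at most

$$31e^{-4h}\sum_{r\ge1}r^{-3}\le e^{-h}.$$

For the other stages, define $\bar y$ by $\kappa(\bar y)=A/81$. Apply Lemma A.1 with $u=U$ to each pair of draws $(i,i')$, at level $\max\{\bar y,\Delta_i,\Delta_{i'}\}$. The bracket in (A.1) is at most $1/e$. All these estimates are therefore accurate at their levels, except with probability $N^2e^{-4U}\le e^{-h}$.

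If $m_j<9h$, then $n<72j^2h$, and (B.2) yields

$$\kappa(2^jt)\ge\frac{2^jA}{72j^2}\ge\frac A{81}.$$

Thus $2^jt\ge\bar y$, and (B.4) follows for these stages. Altogether, $\mathbb P(\mathcal E_3^c)\le2e^{-h}$.

### B.3 Descent to a feasible target

**Lemma B.2.** *On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, every dyadic $t\ge16x$ satisfies $\Delta_{g_t}\le t$.*

*Proof.* We show by downward induction on $j\ge0$ that, for all $i\le i^\star$,

$$\Delta_i\le2^{j-1}t\ \Longrightarrow\ i\in S_j\ \Longrightarrow\ \Delta_i\le2^jt.\tag{B.5}$$

For all sufficiently large $j$ this holds because $S_j=[N]$ and the gaps are finite.

Assume (B.5) at $j$ and $j+1$, where $j\ge1$. Write $y=2^jt=x_r$, so that $\varepsilon=y/32\ge x$. Since $i^\star\in S_j$, the leader satisfies $g\le i^\star$ and $\Delta_g\le y$.

*Screening is accurate up to $i^\star$.* Fix $i\in S_j$ with $i\le i^\star$. By (B.5) at $j+1$,

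$$|\{i'\le i:\Delta_{i'}\le y\}|\le|S_{j+1}\cap[i]|\le R_{r+1}.$$

The first inequality shows that $g,i\in T_{r,u_i}$. The second, together with (B.2) and (B.3), gives

$$u_i\le h+1+2n\kappa(x_{r+1})/A\le4n\kappa(x_{r+1})/A.$$

Also $u_i\le h+1+U/2\le U$. Hence $\mathcal E_2$ implies

$$|d_i-(\Delta_g-\Delta_i)|\le\varepsilon.\tag{B.6}$$

*Validation estimates the leader's gap.* We claim that

$$\Delta_g-5\varepsilon\le b\le\Delta_g+\varepsilon.\tag{B.7}$$

For every nominee, including those beyond $i^\star$, (B.4) gives

$$\widehat D^{(j)}(g,i_k)\le\Delta_g-\Delta_{i_k}+\tfrac1{32}\max\{y,\Delta_{i_k}\}\le\Delta_g+\varepsilon.$$

This is the upper bound.

Since $d_g=0$, we have $i_0=g$ and $b\ge0$. This proves the lower bound when $\Delta_g<3\varepsilon$. Otherwise put $k=\lfloor\Delta_g/\varepsilon\rfloor-2\in\{1,\dots,30\}$. By (B.6) and $\Delta_{i^\star}\le\varepsilon$,

$$d_{i^\star}\ge\Delta_g-2\varepsilon\ge k\varepsilon>\Delta_g-3\varepsilon.$$

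Thus $i_k\le i^\star$ and $d_{i_k}>\Delta_g-3\varepsilon$. The screening and validation estimates for $(g,i_k)$ are both within $\varepsilon$ of the true difference. It follows that $b\ge d_{i_k}-2\varepsilon\ge\Delta_g-5\varepsilon$.

*Pruning preserves (B.5).* For $i\in S_j$ with $i\le i^\star$, (B.6) and (B.7) give

$$\Delta_i-6\varepsilon\le b-d_i\le\Delta_i+2\varepsilon.$$

Every $i\le i^\star$ with gap at most $8\varepsilon=y/4$ is therefore retained. In particular, the pruned set contains $i^\star$ and is nonempty. Every retained $i\le i^\star$ has gap at most $16\varepsilon=y/2$. This is (B.5) at $j-1$.

At $j=0$ we obtain $g_t\le i^\star$, and hence $\Delta_{g_t}\le t$. □

### B.4 Proof of Theorem 3.1

Condition on the draws and on all batches except the stopping batch, and assume that the three good events hold. All the $g_t$ are then fixed. Put $t_0=16x$.

For $s=x_r>t\ge t_0$, both $g_s$ and $g_t$ have gap at most $s$. By Lemma B.1(a), all the corresponding stopping estimates are $s$-accurate, except with probability $e^{-4h}\sum_rr^{-3}$. When they are, no target $t\ge t_0$ is rejected. The output is then $g_t$ for some $t\le t_0$.

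If all these $g_t$ have gap at most $4t_0$, we are done. Otherwise let $t_1$ be the largest dyadic $t<t_0$ with $\Delta_{g_t}>4t_0$. It is fixed under our conditioning. By Lemma B.1(a), with probability at least $1-e^{-4h}$,

$$\widehat D_h(g_{t_1},g_{t_0})\ge\tfrac{31}{32}\Delta_{g_{t_1}}-t_0>2t_0.$$

Then $t_1$ is rejected, so $t_1<2\widehat t\le t_0$. Maximality of $t_1$ gives $\Delta_{\widehat f}\le4t_0=64x$.

The stopping step fails with probability at most $e^{-h}$. The total failure probability is at most $6e^{-h}\le\delta$. □

## C Lower Bounds and Profile Optimality

We repeatedly use the following fact. If $\xi\sim\mathrm{Bernoulli}(p)$, then $\mathbb E|\xi-p|^q\le\mathbb E|\xi-p|\le2p$, so

$$\mathbb E|\xi/p-1|^q\le2p^{1-q}.\tag{C.1}$$

### C.1 Proof of Theorem 3.2

Let $m=MV(y)$ and $G=\lfloor V(2y)/V(y)\rfloor\ge e^{H(y)}/2$. Divide the first $Gm$ coordinates into $G$ groups of size $m$. Each remaining coordinate $i$ has constant loss $v_i$.

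For a permutation $\sigma$ of $[G]$, define $P_\sigma$ by giving member $i$ of group $k$ the loss

$$v_i+\big(v_{(\sigma(k)-1)m+i}-v_i\big)\frac{\xi_k}p.$$

Here $\xi_k=0$ if $\sigma(k)=1$, and the other $\xi_k$ are independent $\mathrm{Bernoulli}(p)$ variables.

The means are a permutation of $\mathbf v$. The hypotheses with gap at most $y$ are exactly the members of group $\sigma^{-1}(1)$. Its first member has loss identically zero and serves as $f^\star$.

A nonconstant coordinate has mean $v\in(y,2y]$. By (2.1), $p\ge2^{1/(q-1)}\kappa(v)$. Hence (C.1) gives

$$\mathbb E|Z_f|^q\le2v^qp^{1-q}\le Bv^\gamma.$$

Thus $P_\sigma\in\mathcal P(\mathbf v)$.

Choose $\sigma$ uniformly. Call a group *silent* if its variable $\xi_k$ vanishes in all $n$ observations. Reveal to the learner all the $\xi_k$, together with $\sigma(k)$ for every nonsilent group. This information determines the sample. Its likelihood is the same for all permutations that agree with the revealed values. Conditionally on it, $\sigma^{-1}(1)$ is therefore uniform among the silent groups.

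There are $1+T$ silent groups, where $T\sim\mathrm{Bin}(G-1,w)$ and $w=(1-p)^n\ge e^{-2np}$. The average success probability of any rule is at most

$$\mathbb E\frac1{1+T}=\frac{1-(1-w)^G}{Gw}\le2e^{2np-H(y)}.$$

If $G\ge2$, it is also at most $1-\frac12\mathbb P(T\ge1)\le1-w/2$. A permutation that minimizes the success probability satisfies both claims. □

### C.2 Proof of Corollary 3.3

Put $b_q=2^{(q+1)/(q-1)}$ and $n_1=\max\{n_0,\lceil\log M\rceil\}$. The given rule can be run on $n_1$ observations by ignoring some of them. For every positive $y\ge x_0$,

$$H(y)\le2b_qn_1\kappa(y)+\log4.$$

If $b_q\kappa(y)\le1/2$, this follows from (3.2). Otherwise it follows from $H(y)\le\log M\le n_1$.

Since $\log4\le2\log(1/\delta)$, the second inequality in (3.1) holds at such a $y$ provided that

$$n\ge4A_qb_qn_1\qquad\text{and}\qquad n\kappa(y)\ge6A_q\log(1/\delta).$$

The first inequality in (3.1) follows from $V\ge1/M$. Now apply Theorem 3.1 with

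$$x=\max\Big\{x_0,\ B^{1/(q-\gamma)}\big(6A_q\log(1/\delta)/n\big)^\beta\Big\}.\qquad\square$$

### C.3 A single misleading hypothesis

Let one hypothesis have loss $-y+2y\xi/p$, where $\xi\sim\mathrm{Bernoulli}(p)$. Let the others have constant nonnegative losses, at least one of them zero. The special hypothesis has gap $y$. By (C.1), $\mathrm{FB}(q,B,\gamma)$ holds whenever

$$0<y\le y_p:=\big(Bp^{q-1}/2^{q+1}\big)^{1/(q-\gamma)}.$$

*Proof of Proposition 3.4.* Take $p=\log(1/\delta)/(4n)$ and $y=y_p$, and set all other losses to zero. With probability $(1-p)^n>\sqrt\delta$, no observation has $\xi=1$. The sample then coincides with that of a point mass whose unique minimizer is the special hypothesis. The rule thus selects it with probability greater than $\sqrt\delta/2\ge\delta$. □

*The example in Section 1.* The selector of Anonymous (2027) minimizes $\max_g\widehat D(f,g)$, using $K\asymp\log(M/\delta)$ blocks. Take $p=K/(16n)$, and let $y$ be the largest gap in the profile that does not exceed $y_p$. Give the other hypotheses constant losses equal to their gaps.

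By Markov's inequality, with probability at least $7/8$ fewer than $K/2$ observations have $\xi=1$. On that event the special hypothesis strictly wins every comparison and is selected. For $M=\lceil e^{\sqrt n}\rceil$, its gap is $y\asymp n^{-\beta/2}$.

On the other hand, $MV(z)=\min\{M,\lfloor Mz\rfloor+1\}$ for $z\ge0$, so $H\le\log2$. Theorem 3.1 gives $\Delta_{\widehat f}=O(n^{-\beta})$.

## D Proofs for Primitive Verification

*Proof of Corollary 4.1.* Put $r=n/(A_qL)\ge8$ and $x=y_0r^{-\beta}$. Then $n\kappa(x)=A_qL$, which gives the second condition in (3.1).

Since $\beta\le1$, at most $1+\log_2r$ doublings take $x$ to $y_0$ or beyond. Using $1+\log_2r\le r/2$, we obtain

$$\log\frac1{\delta V(x)}\le\log\frac1{V(y_0)}+L(1+\log_2r)\le\frac n{8A_q}+\frac n{2A_q}.$$

This gives the first condition, and Theorem 3.1 applies. □

*Proof of Proposition 4.2.* For (a), the map $f\mapsto(f+f^\star)/2$ sends $\{\Delta\le2y\}$ into $\{\Delta\le y\}$ and multiplies volume by $2^{-D}$.

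For (b), let $W_\tau$ be the Voronoi cell of $\tau\in T$ within $\mathcal F$. These cells are convex, contain their centers, and overlap only in null sets. For $0<r\le R$, contraction about $\tau$ by the factor $r/R$ maps $W_\tau\cap\overline B(\tau,R)$ into $W_\tau\cap\overline B(\tau,r)$. Summing volumes over $\tau$ gives

$$\pi\{\operatorname{dist}(\cdot,T)\le R\}\le(R/r)^D\,\pi\{\operatorname{dist}(\cdot,T)\le r\}.$$

Take $R=(2y/\lambda)^{1/m}$ and $r=(y/\Lambda)^{1/m}$. □

## E Proofs for Vector Quantization

### E.1 Proof of Theorem 5.1

For centers $c,c'$ of norm at most $\rho$,

$$\big|\|z-c\|^2-\|z-c'\|^2\big|\le2(\|z\|+\rho)\|c-c'\|.$$

Taking minima and centering gives $\|Z_C\|_q\le4(m_q+\rho)d_{\rm perm}(C,C^\star)$, as in Anonymous (2027). With (5.1), the Bernstein condition holds with $\gamma=q/2$ and

$$y_0=B^{2/q}=16(m_q+\rho)^2/\lambda.$$

Let $w_j$ be the masses of the Voronoi cells of $C^\star$. Assign the $j$th of these cells to $c_j$ and expand the square. The centroid identities cancel the linear terms, so for every labeling of $C$,

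$$\Delta_C\le\sum_jw_j\|c_j-c_j^\star\|^2.$$

It follows that $\Delta_C\le d_{\rm perm}(C,C^\star)^2$. It also follows that $\Delta_C\le4\rho^2\le y_0$, whence $V(y_0)=1$.

Apply Proposition 4.2(b) with $T$ the set of relabelings of $C^\star$. This gives $H_0=(kd/2)\log(2/\lambda)$, and Corollary 4.1 completes the proof. □

### E.2 Proof of Theorem 6.1

Write $c=c_a$ and $r=d_{\rm perm}(C,C^\star)$. We use the following local result of Anonymous (2027, Proposition H.11 and Proposition H.14, with the radius given in its proof). There is a universal $r_0>0$ such that, for $a/s$ sufficiently large in terms of $(\nu,d)$,

$$\Delta_C\ge r^2/4\qquad\text{whenever }r\le r_0c.$$

It remains to treat $r>r_0c$. Write $X=\zeta ae_1+sT$, where $\zeta$ is a uniform sign and $T$ is an independent standard $d$-dimensional Student-$t_\nu$ vector. Put $X^0=\zeta ce_1$. Since $c=\mathbb E|a+sT_1|$, we have $|c-a|\le s\mathbb E\|T\|$. Hence

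$$\mathbb E\|X-X^0\|\le2s\mathbb E\|T\|.$$

The function $\ell_C(z)-\|z\|^2$ is a minimum of $2\rho$-Lipschitz affine functions. Thus $\ell_C-\ell_{C^\star}$ is $8c$-Lipschitz. As $\ell_{C^\star}(X^0)=0$,

$$\Delta_C\ge\mathbb E\ell_C(X^0)-16cs\,\mathbb E\|T\|.$$

If the points $\pm ce_1$ are served by different centers of $C$, then $\mathbb E\ell_C(X^0)\ge r^2/2$. If one center serves both, then $\mathbb E\ell_C(X^0)\ge c^2\ge r^2/18$, because $r^2\le2(3c)^2$.

For sufficiently large $a/s$, we have $16cs\,\mathbb E\|T\|\le r_0^2c^2/36\le r^2/36$. Therefore $\Delta_C\ge r^2/36$ on all of $\mathcal F$. The rate follows from Theorem 5.1 with $k=2$. □
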